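\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbf{E}}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\PC{\mathcal{P}}
\def\ep{\epsilon}
\def\de{\delta}
\def\ka{\varkappa}
\def\la{\lambda}
\def\om{\omega}
\def\si{\sigma}
\def\Si{\Sigma}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of the law of large numbers for the evolutionary game of pressure and resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Kolokoltsov's theorem on the convergence, with rates, of the pressure and resistance game with $N$ small players, $d$ strategies and bounded Lipschitz data to its kinetic equation. The proof applies Kolmogorov's forward equation to a smoothed $l^1$-distance between the chain and the limiting trajectory. It uses no martingales, no mollification of the payoffs and no derivatives of the flow, and it gives the original estimates with a better dependence on $d$. The same lemma gives the rates for a compact strategy space in $\R^n$ with weakly Lipschitz data. For a countable state space with a Lipschitz drift, a bounded total intensity and a Lyapunov function that no transition increases, it gives a rate depending on the growth of that function, of order $N^{-1/3}$ for linear growth. Two examples show that the estimates originally stated in the countable case need correction.
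\end{abstract}

\section{Introduction}

\subsection{Aims and content}

Games of pressure and resistance were introduced in \cite{K} as a common model for inspection, corruption, cyber-security and similar conflicts. A principal acts on a large group of small players, who meet at random and imitate the more successful strategies. The analysis rests on a dynamic law of large numbers, which replaces the Markov chain of $N$ players by a kinetic equation.

The basic result is Theorem 2.1 of \cite{K} (we use the numbering of the arXiv version). For $d$ strategies, bounded Lipschitz payoffs and a Lipschitz policy of the principal, it bounds the error at time $t$ by a multiple of $td/\sqrt N$ for smooth test functions, and of $dt^{2/3}/N^{1/3}$ for Lipschitz ones, plus a term for the dependence of the policy on $N$. The explicit dependence on $t$ and $d$ is part of the result, since it is used there for control problems and for infinite state spaces.

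Our aim is to prove this theorem, with all its estimates, by one differential inequality. This is done in Subsection \ref{secdisc}. The same calculation covers the two infinite-dimensional versions. Subsection \ref{seccomp} treats compact strategy spaces (Theorem 2.4 of \cite{K}). Section \ref{secgrowth} treats countable ones (Theorem 4.1 of \cite{K}). The latter theorem does not hold as printed, so we prove a corrected form and give counterexamples explaining the changes.

The Appendix contains the notation and two standard auxiliary facts with their proofs. One is the existence of solutions. The other is the rate $1/N$ for smooth coefficients, which is not needed for the main theorem. No result of \cite{K} is used.

\subsection{Related work on the dynamic law of large numbers}

The convergence of density dependent chains to solutions of ODEs goes back to Kurtz \cite{Ku70,Ku71}. The usual proof combines a martingale decomposition with Gronwall's lemma; see the survey \cite{DN}, and \cite{BW} for evolutionary games. The order $N^{-1/2}$ is classical, and our bound on the mean distance could also be obtained by estimating that martingale coordinate by coordinate. What we offer is a more elementary route to it and to the estimates of \cite{K}. For countably many types, rates in $l^1$ were obtained in \cite{BL} by a coupling with independent particles, under conditions on the transition rates of individuals.

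The proof in \cite{K} is analytic. It mollifies the payoffs and the test function, introduces a smoothed generator and a smoothed flow, differentiates that flow twice in the initial data, compares the semigroups, and balances the smoothing parameters. None of these steps occurs in our proof of the main theorem.

Closest to our argument are the elementary proofs of Armbruster \cite{Ar} and of Kara and Martins \cite{KM}, which also avoid martingales; see also \cite{Av} for controlled chains. Paper \cite{Ar} follows the first two moments by the Kolmogorov equation and assumes bounded second derivatives of the drift. Paper \cite{KM} allows a Lipschitz drift and estimates the variance and the bias separately. Both work in the Euclidean norm, so the Euclidean Lipschitz constant of the drift enters the Gronwall exponent. The hypotheses of \cite{K} are in the $l^1$-norm, and converting them puts a factor $\sqrt d$ into that exponent. This loses the dependence on $d$ that the theorem asserts.

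The devices we use are old. Smoothing the absolute value before applying a generator is familiar from Yamada and Watanabe \cite{YW}. The partition into cells in Subsection \ref{seccomp} is a one-scale version of Dudley's argument \cite{Du}. The passage from fixed times to paths by counting jumps is as in \cite{KM}.

\subsection{Informal description of the argument}

The drift is Lipschitz in $l^1$ with a constant independent of $d$, so we would like to apply Gronwall's lemma directly to the mean $l^1$-distance between the chain and the solution. The only obstacle is the corner of the absolute value. We therefore replace $|u_j|$ by $\sqrt{u_j^2+\rho^2}$ in each coordinate. This costs $d\rho$ at time zero, and the jumps then add a term of order $t/(\rho N)$. The best $\rho$ gives $\sqrt{dt/N}$. The payoffs, the flow and the test function are left as they are.

\section{The best response principal}

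\subsection{Discrete setting}
\label{secdisc}

Each of $N$ small players uses one of the strategies $1,\dots,d$. The state of the group is the vector $x$ of frequencies, a point of the simplex $\Si_d$. Strategy $j$ earns $R_j(x,b)$, where $b$ is the action of the principal, taken from a compact convex set in a Euclidean space. The principal plays $b^*(x,N)$. In \cite{K} this is her best response, but its origin does not matter here. With a fixed $\ka>0$, the Markov chain $X_t$ jumps from $x$ to $x+(e_j-e_i)/N$ at the rate
\begin{equation}
\label{eqrates}
\ka N x_ix_j\,[R_j(x,b^*(x,N))-R_i(x,b^*(x,N))]^+ .
\end{equation}
For a limiting policy $b^*(x)$, the kinetic equation is
\begin{equation}
\label{eqkin}
\dot x_j=x_j\,r_j(x,b^*(x)),\qquad
r_j(x,b)=\ka\sum_i x_i[R_j(x,b)-R_i(x,b)].
\end{equation}
We write $|\cdot|$ for the $l^1$-norm. The norms of functions are listed in Subsection \ref{secnot}.

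\begin{theorem}
\label{thmain}
Let the functions $R_j(x,b)$ and $b^*(x)$ have $bLip$-norms at most $\om$, and let $|b^*(x,N)-b^*(x)|\le\ep(N)$. Then for each $x\in\Si_d$ equation \eqref{eqkin} has a unique global solution $\Phi_t(x)\in\Si_d$. If $X_0=x(N)$ and $x_t=\Phi_t(x(N))$, then for $0\le t\le T$
\begin{align}
|\Phi_t(x)-\Phi_t(y)|&\le C|x-y|, \label{eqm1}\\
\E|X_t-x_t|&\le C\left(\min\{t,\sqrt{dt/N}\}+t\ep(N)\right), \label{eqm2}\\
|\E g(X_t)-g(x_t)|&\le Ct\left(\sqrt{d/N}+\ep(N)\right)\|g\|_{C^2}, \label{eqm3}
\end{align}
where $C$ depends only on $\ka,\om,T$. If $\ep(N)\to0$ and $x(N)\to x$, then $\sup_{t\le T}|X_t-\Phi_t(x)|\to0$ in probability. In particular, the chains converge in distribution.
\end{theorem}

\begin{remark}
This contains Theorem 2.1 of \cite{K}. Estimate \eqref{eqm3} is its bound for smooth $g$, with $\sqrt d$ in place of $d$. Since $\min\{t,s\}\le t^{1/3}s^{2/3}$, estimate \eqref{eqm2} implies
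\[
|\E g(X_t)-g(x_t)|\le C\left(d^{1/3}t^{2/3}N^{-1/3}+t\ep(N)\right)\|g\|_{Lip},
\]
which is its bound for Lipschitz $g$, with $d^{1/3}$ in place of $d$. Its bound on the dependence on the initial data follows from \eqref{eqm1}.
\end{remark}

We carry out the calculation in a setting that will also serve for infinite state spaces. Let $S$ be a closed convex set in a Banach space with norm $|\cdot|$. Let $f$ be a Lipschitz vector field on $S$ such that $x+f(x)/a\in S$ for some $a>0$ and all $x\in S$. By Lemma \ref{lemode}, the equation $\dot x=f(x)$ has a global solution $x_t\in S$ from any $x_0\in S$. Let $X_t$ be a Markov chain on a finite subset of $S$, with $X_0=x_0$, that jumps from $y$ to $y+v$ at the rate $q(y,v)$. Its drift is $\hat f(y)=\sum_v q(y,v)v$. Suppose that
\begin{equation}
\label{eqA}
|f|\le A,\qquad \sum_v q(y,v)|v|\le A,\qquad \sum_v q(y,v)|v|^2\le\si .
\end{equation}
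The moments of the chain are computed from the forward equation: if $\varphi(t,y)$ is $C^1$ in $t$, then
\begin{equation}
\label{eqforw}
\frac{d}{dt}\E\varphi(t,X_t)=\E\Big[\partial_t\varphi(t,X_t)+\sum_v q(X_t,v)\big(\varphi(t,X_t+v)-\varphi(t,X_t)\big)\Big].
\end{equation}
For instance, $\varphi=|y-x_0|$ gives the first of the obvious bounds
\begin{equation}
\label{eqtriv}
\E|X_t-x_0|\le At,\qquad |x_t-x_0|\le At .
\end{equation}

In the next lemma $[G]_2$ is a common Lipschitz constant of $G$ and of its derivative $DG$. For Theorem \ref{thmain}, the map $\pi$ is the identity.

\begin{lemma}
\label{lemmain}
Let $\pi$ be a linear map into $l^1$ with $|\pi v|\le|v|$. Suppose that
\begin{equation}
\label{eqB}
|\pi(\hat f(y)-f(x))|\le\la|\pi(y-x)|+\eta
\end{equation}
for all states $y$ of the chain and all $x\in S$. Set $\Delta(t)=\E|\pi(X_t-x_t)|$.

(i) If $\pi$ takes values in $\R^d$, then $\Delta(t)\le e^{\la t}\big(\sqrt{2d\si t}+\eta t\big)$.

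(ii) For any function $G$ on $\pi S$ with $[G]_2<\infty$,
\[
|\E G(\pi X_t)-G(\pi x_t)|\le[G]_2\int_0^t\big((\la+A)\Delta(s)+\eta+\si/2\big)\,ds .
\]
\end{lemma}

\begin{proof}
(i) For $\rho>0$ let
\[
\psi(u)=\sum_{j=1}^d\sqrt{u_j^2+\rho^2}\ \ge|u| .
\]
The first partial derivatives of $\psi$ lie in $[-1,1]$, and its Hessian is diagonal with entries in $[0,1/\rho]$. Put $u_t=\pi(X_t-x_t)$. By \eqref{eqforw}, Taylor's formula, \eqref{eqA} and \eqref{eqB},
\[
\frac{d}{dt}\E\psi(u_t)
\le\E\,\nabla\psi(u_t)\cdot\pi\big(\hat f(X_t)-f(x_t)\big)+\frac{\si}{2\rho}
\le\la\,\E\psi(u_t)+\eta+\frac{\si}{2\rho}.
\]
As $\psi(u_0)=d\rho$, Gronwall's lemma gives $\Delta(t)\le e^{\la t}(d\rho+\si t/(2\rho)+\eta t)$. It remains to minimize over $\rho$.

(ii) By \eqref{eqforw} and Taylor's formula, the derivative of $\E G(\pi X_t)-G(\pi x_t)$ differs by at most $[G]_2\,\si/2$ from
\[
\E\,DG(\pi X_t)\big[\pi(\hat f(X_t)-f(x_t))\big]
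+\E\,\big(DG(\pi X_t)-DG(\pi x_t)\big)\big[\pi f(x_t)\big].
\]
These two terms are bounded in magnitude by $[G]_2(\la\Delta(t)+\eta)$ and $[G]_2A\Delta(t)$ respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}]
Let $a=2\ka\om$ and $F(x,b)=(x_jr_j(x,b))_j$. The vector field of \eqref{eqkin} is $f(x)=F(x,b^*(x))$. Since $s^+-(-s)^+=s$, the drift of \eqref{eqrates} is $\hat f(y)=F(y,b^*(y,N))$. We have $|r_j|\le a$ and $\sum_jx_jr_j=0$, so that $x+f(x)/a\in\Si_d$. Moreover,
\[
|r_j(y,b')-r_j(x,b)|\le a(2|y-x|+|b'-b|),
\]
and hence
\[
|F(y,b')-F(x,b)|\le a(3|y-x|+|b'-b|).
\]
Thus $f$ is Lipschitz with the constant $\la=a(3+\om)$, and Lemma \ref{lemode} gives the well-posedness and \eqref{eqm1}. The same inequality gives \eqref{eqB} for $\pi=\mathrm{id}$ with $\eta=a\ep(N)$. The jumps have norm $2/N$ and total rate at most $aN$, so \eqref{eqA} holds with $A=2a$ and $\si=4a/N$. Now \eqref{eqm2} follows from Lemma \ref{lemmain}(i) and \eqref{eqtriv}, and then \eqref{eqm3} follows from Lemma \ref{lemmain}(ii).

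For the last assertion, cut $[0,T]$ into $k$ equal intervals. At their endpoints $X_t-\Phi_t(x)\to0$ in probability, by \eqref{eqm1} and \eqref{eqm2}. The number of jumps in each interval is dominated by a Poisson variable with mean $aNT/k$. By Chebyshev's inequality, with probability tending to one no interval contains more than $2aNT/k$ jumps. On this event $X_t-\Phi_t(x)$ varies by at most $5aT/k$ in each interval. As $k$ is arbitrary, the assertion follows.
\end{proof}

\subsection{Compact state-space}
\label{seccomp}

Now let the strategies form a compact set $Z\subset[0,K]^n$. The state of the group is the measure $\mu=(\de_{z_1}+\dots+\de_{z_N})/N$ in the set $\PC(Z)$ of probability measures. The payoff $R(z,\mu,b)$ is continuous. Player $i$ adopts the strategy of player $j$ at the rate
\[
\frac{\ka}{N}\,[R(z_j,\mu,b^*(\mu,N))-R(z_i,\mu,b^*(\mu,N))]^+ .
\]
No new strategies appear, so the chain $X_t$ has finitely many states. The kinetic equation is
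\begin{equation}
\label{eqkin2}
\dot\mu=f(\mu)=r(\cdot,\mu,b^*(\mu))\,\mu,\quad
r(z,\mu,b)=\ka\int[R(z,\mu,b)-R(y,\mu,b)]\,\mu(dy).
\end{equation}
Here $|\cdot|$ is the total variation norm, and $\|\cdot\|_*\le|\cdot|$ is the dual bounded Lipschitz norm. ``Weakly Lipschitz'' means Lipschitz with respect to $\|\cdot\|_*$ in the measure argument.

\begin{theorem}
\label{thcomp}
Let $|R|\le\om$ and $|b^*(\mu,N)-b^*(\mu)|\le\ep(N)$. Let $\mu_t$ denote the solution of \eqref{eqkin2} with $\mu_0=X_0$. Below $0\le t\le T$, and $C$ depends only on $\ka,\om,T,n,K$.

(i) Suppose that $R$ and $b^*(\mu)$ are weakly Lipschitz in all variables with constant $\om$. Then \eqref{eqkin2} has a unique global solution $\Phi_t(\mu)$ in the finite non-negative measures from any such measure $\mu$, and the total mass is preserved. On $\PC(Z)$,
\begin{align}
\|\Phi_t(\mu)-\Phi_t(\nu)\|_*&\le C\|\mu-\nu\|_*, \label{eqc1}\\
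\E\|X_t-\mu_t\|_*&\le Ct\left((1+tN)^{-1/(n+2)}+\ep(N)\right), \label{eqc2}\\
|\E g(X_t)-g(\mu_t)|&\le Ct\left(N^{-1/(n+2)}+\ep(N)\right)([g]_2+\|g\|_{weakLip}). \label{eqc3}
\end{align}
If $\ep(N)\to0$ and $X_0\to\mu$ weakly, then $\sup_{t\le T}\|X_t-\Phi_t(\mu)\|_*\to0$ in probability.

(ii) Suppose instead that $[R(z,\cdot,\cdot)]_2\le\om$ for all $z$ and $[b^*]_2\le\om$, with respect to the total variation norm. Then \eqref{eqkin2} is well posed in $\PC(Z)$, and
\begin{equation}
\label{eqc4}
|\E g(X_t)-g(\mu_t)|\le Ct\left(1/N+\ep(N)\right)[g]_2 .
\end{equation}
\end{theorem}

\begin{remark}
This gives Theorem 2.4 of \cite{K}. For weakly Lipschitz $g$, estimate \eqref{eqc2} improves the term $t(tN)^{-1/(2n+3)}$ obtained there. Estimate \eqref{eqc4} is printed there without $\ep(N)$, which presupposes $\ep(N)=O(1/N)$. Indeed, take $Z=[0,1]$, $R=bz$, $b^*(\mu,N)=\ep(N)$ and $b^*(\mu)=0$. Then $\mu_t$ is constant, while the expected mean of $X_t$ starts to move with speed $\ka\ep(N)\,\mathrm{Var}(\mu_0)$.
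\end{remark}

\begin{proof}
As before, the drift is $\hat f(\mu)=r(\cdot,\mu,b^*(\mu,N))\mu$. With $a=2\ka\om$ we have $\mu+f(\mu)/a\in\PC(Z)$, and \eqref{eqA} holds with $A=2a$, $\si=4a/N$.

(i) On $\PC(Z)$, the function $r$ is bounded and weakly Lipschitz in all variables. Write
\begin{equation}
\label{eqsplit}
r(\cdot,\mu,b)\mu-r(\cdot,\nu,b')\nu
=[r(\cdot,\mu,b)-r(\cdot,\nu,b')]\mu+r(\cdot,\nu,b')(\mu-\nu).
\end{equation}
The first term has total variation at most $C(\|\mu-\nu\|_*+|b-b'|)$. Multiplication by a bounded Lipschitz function is a bounded operator in both norms, so $f$ is Lipschitz in both. Lemma \ref{lemode} gives the solution, and Gronwall's lemma in $\|\cdot\|_*$ gives \eqref{eqc1}, as well as uniqueness for the weak form of the equation. Since $f(\mu)(Z)=0$, every solution preserves mass. The same argument applies to measures of any fixed mass, with constants depending on that mass.

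Cut the cube into $m^n$ equal subcubes. This partitions $Z$ into non-empty Borel cells $Z_1,\dots,Z_d$, where $d\le m^n$, of diameter at most $\de=nK/m$. Let $\nu_j$ be $\mu_0$ conditioned on $Z_j$, or any probability measure on $Z_j$ if $\mu_0(Z_j)=0$. Set
\[
\pi v=(v(Z_1),\dots,v(Z_d)),\qquad Jp=\sum_jp_j\nu_j .
\]
Then $|Jp|=|p|$ and $J\pi\mu_0=\mu_0$. A Lipschitz function $\phi$ varies by at most $\de\|\phi\|_{Lip}$ on each cell. Hence, for any signed measure $v$,
\begin{equation}
\label{eqcells}
\begin{gathered}
\|v-J\pi v\|_*\le\de|v|,\qquad \|v\|_*\le|\pi v|+\de|v|,\\
|\pi(\phi v)|\le\|\phi\|_{bLip}\,(|\pi v|+\de|v|).
\end{gathered}
\end{equation}
Apply \eqref{eqcells} to $v=\mu-\nu$ in \eqref{eqsplit}, using $|v|\le2$. This gives \eqref{eqB} with $\la=C$ and $\eta=C(1/m+\ep(N))$. By Lemma \ref{lemmain}(i),
\begin{equation}
\label{eqDelta}
\Delta(t)\le C\left(\sqrt{m^nt/N}+t/m+t\ep(N)\right).
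\end{equation}
By \eqref{eqcells} and \eqref{eqtriv}, $\E\|X_t-\mu_t\|_*\le\Delta(t)+2At\de$. For $tN\ge1$, the choice $m=\lfloor(tN)^{1/(n+2)}\rfloor$ gives \eqref{eqc2}. For $tN<1$, estimate \eqref{eqc2} follows from \eqref{eqtriv}. The convergence of paths follows as in Theorem \ref{thmain}.

For \eqref{eqc3} put $G=g\circ J$, so that $[G]_2\le[g]_2$. Since $J\pi\mu_0=\mu_0$, the first inequality of \eqref{eqcells} with $v=\mu-\mu_0$ gives
\[
|g(\mu)-G(\pi\mu)|\le\de\,|\mu-\mu_0|\,\|g\|_{weakLip}.
\]
By \eqref{eqtriv}, replacing $g$ by $G\circ\pi$ therefore changes the left side of \eqref{eqc3} by at most $2At\de\|g\|_{weakLip}$. Now use Lemma \ref{lemmain}(ii) and \eqref{eqDelta} with $m=\lfloor N^{1/(n+2)}\rfloor$.

(ii) The field $f$ is built from $\mu$ and $R(\cdot,\mu,b^*(\mu))$ by bounded bilinear operations, so $[f]_2\le C$. Also $|\hat f-f|\le C\ep(N)$. Lemmas \ref{lemode} and \ref{lemsmooth} apply.
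\end{proof}

\section{Models of growth}
\label{secgrowth}

Here the states of a player are $1,2,\dots$, and the number of players may change. Let $L$ be a positive increasing function with $L(j)\to\infty$, and let
\[
S=\Big\{x\in l^1_+:\ \sum_jL(j)x_j\le R\Big\}.
\]
The scale $h\le1$ plays the role of $1/N$ and runs through a sequence tending to zero. The set $S_h$ of points of $S$ with coordinates in $h\Z$ is finite. The chain $X_t$ jumps from $x\in S_h$ to $x+hw$ at the rate $\alpha_w(x)/h$. The integer vector $w$ removes at most two players and adds at most two, so $|w|\le4$. The action of the principal is fixed and omitted.

As in Theorem 4.1 of \cite{K}, we assume the following. Only vectors with $\sum_jL(j)w_j\le0$ occur, the rates keep the chain in $S_h$, and $\sum_w\alpha_w\le\Lambda$ on $S$. The field $f=\sum_w\alpha_ww$ is Lipschitz from $S$ to $l^1$ with a constant $\la>0$. Put
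\[
\theta(s)=\inf_{d\ge1}\left(\sqrt{ds}+1/L(d)\right).
\]
Then $\theta(s)\to0$ as $s\to0$. If $L(j)\ge j$, the choice $d=\lceil s^{-1/3}\rceil$ gives $\theta(s)\le Cs^{1/3}$ for bounded $s$.

\begin{theorem}
\label{thcount}
Under these assumptions, the equation $\dot x=f(x)$ has a unique global solution $\Phi_t(x)\in S$ for each $x\in S$. For $x_t=\Phi_t(X_0)$ and $0\le t\le T$,
\[
\E|X_t-x_t|\le C\theta(th),\qquad |\E g(X_t)-g(x_t)|\le Ct\,\theta(h)\,[g]_2,
\]
where $C$ depends only on $\la,\Lambda,R,T$. If $X_0\to x$ in $l^1$ as $h\to0$, then $\sup_{t\le T}|X_t-\Phi_t(x)|\to0$ in probability. If $[f]_2<\infty$, then $\theta(h)$ can be replaced by $h$ in the second estimate, with $C$ depending also on $[f]_2$.
\end{theorem}

\begin{proof}
At a point $x\in S_h$ only finitely many jumps are possible, so $\sum_jL(j)f_j(x)\le0$. Also $f_j(x)\ge0$ whenever $x_j=0$, and hence
\[
f_j(x)\ge f_j(x-x_je_j)-\la x_j\ge-\la x_j .
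\]
Thus $x+f(x)/\la\in S$. The union of the sets $S_h$ is dense in the closed set $S$, so this holds for all $x\in S$, and Lemma \ref{lemode} applies.

We have $\hat f=f$, and \eqref{eqA} holds with $A=4\Lambda$, $\si=16\Lambda h$. Let $\pi$ keep the first $d$ coordinates. On $S$,
\[
|y-x|\le|\pi(y-x)|+2R/L(d),
\]
so \eqref{eqB} holds with $\eta=2\la R/L(d)$. Lemma \ref{lemmain}(i) gives the first estimate. Lemma \ref{lemmain}(ii) with $\pi=\mathrm{id}$ and $\eta=0$ then gives the second, because $h\le\theta(h)$ and $\theta(sh)\le C\theta(h)$ for $s\le T$. The convergence of paths follows as in Theorem \ref{thmain}, and the last assertion is Lemma \ref{lemsmooth}.
\end{proof}

For arbitrary $L$, Theorem 4.1 of \cite{K} states the rate $tN^{-1/3}$ for smooth $g$ and $t^{4/5}N^{-1/5}$ for Lipschitz $g$, with constants $C(R,t)$. For smooth $f$ it improves the powers of $N$ to $N^{-1}$ and $N^{-1/3}$. When $L(j)\ge j$, Theorem \ref{thcount} gives all these powers of $N$ or better ones, but its time factor for Lipschitz $g$ is $t^{1/3}$. The next two remarks show that some growth condition on $L$ is necessary, and that the factor $t^{4/5}$ is impossible with a constant bounded near $t=0$.

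\begin{remark}
Let $L(j)=\log(1+j)$, $R=3$ and
\[
\phi(x)=\sum_{k\ge1}\ \sum_{2^k\le j<2^{k+1}}\mathrm{dist}(x_j,2^{-k}\Z).
\]
This function is bounded and Lipschitz on $S$. Let each player die at the rate $\phi(x)$ in state $1$, and at the rate $1$ in the other states. For $h=2^{-k}$, start with mass $1$ in state $1$ and with one player in each of $\lfloor2^k/k\rfloor$ states from $[2^k,2^{k+1})$. Then $\phi(X_t)=0$, so the first coordinate of $X_t$ remains equal to $1$. On the other hand,
\[
\phi(x_t)=h\lfloor2^k/k\rfloor\min\{e^{-t},1-e^{-t}\}.
\]
At $t=1$ the error in the first coordinate, which is a linear test function, is therefore of order $1/k$, that is, of order $1/\log N$. If the deaths in state $1$ are removed, then $f$ is linear, and the Lipschitz test function $\phi$ has an error of the same order.
\end{remark}

\begin{remark}
Let $L(j)=j$, $R=1$ and $w_k=e_{4k}+e_{4k+3}-e_{4k+1}-e_{4k+2}$ for $k\ge1$. Put $p_k=\min\{x_{4k},\dots,x_{4k+3}\}$ and $p=\sum_kp_k$. Let $\alpha_{\pm w_k}=p_kp^{-9/10}$, with the value $0$ if $p=0$. Then $f=0$ and $\sum_w\alpha_w\le2$. Start with one player in each of the states $4,\dots,4M+3$, where $M=\lfloor h^{-1/2}/10\rfloor$. Each of the $M$ blocks jumps only once, and until then its rate is at least $2(Mh)^{-9/10}$. At $t=(Mh)^{9/10}$ we get $\E|X_t-x_0|\ge4(1-e^{-2})Mh$, which is of order $h^{1/2}$. But $t^{4/5}h^{1/5}$ is of the smaller order $h^{14/25}$.
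\end{remark}

\section{Appendix}

\subsection{Notation for norms}
\label{secnot}

Euclidean spaces carry the $l^1$-norm, and products carry the sum of the norms. We write $\|g\|_{Lip}$ for the Lipschitz constant and $\|g\|_{bLip}=\sup|g|+\|g\|_{Lip}$. For a signed measure $v$ on $Z$,
\[
\|v\|_*=\sup\Big\{\int\phi\,dv:\ \|\phi\|_{bLip}\le1\Big\}.
\]
This norm metrizes weak convergence on $\PC(Z)$, and $\|g\|_{weakLip}$ is the Lipschitz constant of $g$ with respect to it.

Let $G$ be a real or Banach space valued map on a convex set $S$. Suppose that it has derivatives $DG(x)$, which are linear maps on the span of $S-S$. Then $[G]_2$ is the least constant such that
\[
|DG(x)[v]|\le[G]_2|v|,\qquad |DG(x)[v]-DG(y)[v]|\le[G]_2\,|x-y|\,|v| .
\]
Integration along a segment gives Taylor's formula in the form
\[
|G(y)-G(x)-DG(x)[y-x]|\le\tfrac12[G]_2|y-x|^2 .
\]

The norms of \cite{K} dominate this seminorm. On $\Si_d$, the norm $\|g\|_{C^2}$ is the sum of the suprema of $|g|$, of its first partial derivatives and of its second ones, so $[g]_2\le\|g\|_{C^2}$. The same inequality holds for the strong $C^2$-norms on $l^1$ and on measures. Finally, $\|g\|_{C^2_{weak}}$ is the supremum of the second variational derivative. It bounds the Lipschitz constant of $Dg$ in total variation, while $\|g\|_{weakLip}$ bounds that of $g$. Hence $[g]_2\le\|g\|_{C^2_{weak}}+\|g\|_{weakLip}$.

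\subsection{ODEs in convex sets}

\begin{lemma}
\label{lemode}
Let $S$ be a closed convex set in a Banach space. Let $f$ be $\la$-Lipschitz on $S$, and let $x+f(x)/a\in S$ for some $a>0$ and all $x\in S$. Then $\dot x=f(x)$ has a unique global solution $\Phi_t(x)\in S$ from each $x\in S$, and $|\Phi_t(x)-\Phi_t(y)|\le e^{\la t}|x-y|$.
\end{lemma}

\begin{proof}
The equation is equivalent to
\[
x_t=e^{-at}x_0+\int_0^tae^{-a(t-s)}\big(x_s+f(x_s)/a\big)\,ds .
\]
The right side is an average of points of $S$. It therefore maps $C([0,\tau],S)$ into itself, and it is a contraction if $(a+\la)\tau<1$. Since $\tau$ does not depend on $x_0$, the solution is global. The estimate follows from Gronwall's lemma.
\end{proof}

\subsection{The rate for smooth coefficients}

The following is a form of the usual telescoping comparison of a chain with a smooth flow, which is also the method of \cite{K}.

\begin{lemma}
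\label{lemsmooth}
In the setting of \eqref{eqA}, suppose that $[f]_2<\infty$ and that $|\hat f-f|\le\eta$ at all states of the chain. Then, for $t\le T$,
\[
|\E g(X_t)-g(x_t)|\le Ct(\si+\eta)[g]_2,
\]
where $C$ depends only on $[f]_2$ and $T$.
\end{lemma}

\begin{proof}
Let $z\in S$, and let $Y$ be a random point of $S$ with finitely many values. Put $U_s=\Phi_s(Y)-\Phi_s(z)$ for $s\le T$, so that $|U_s|\le C|Y-z|$. Taylor's formula at $\Phi_s(z)$ gives
\begin{gather*}
\Big|\frac{d}{ds}\E U_s\Big|\le[f]_2\big(|\E U_s|+\E|U_s|^2\big),\\
|\E g(\Phi_s(Y))-g(\Phi_s(z))|\le[g]_2\big(|\E U_s|+\E|U_s|^2\big).
\end{gather*}
By Gronwall's lemma,
\begin{equation}
\label{eqstep}
|\E g(\Phi_s(Y))-g(\Phi_s(z))|\le C[g]_2\big(|\E Y-z|+\E|Y-z|^2\big).
\end{equation}
Let $\tau=t/k$ and $0\le i<k$. Conditionally on $X_{i\tau}=y$, take $Y=X_{(i+1)\tau}$, $z=\Phi_\tau(y)$ and $s=t-(i+1)\tau$. Then
\[
|\E Y-z|\le\eta\tau+O(\tau^2),\qquad \E|Y-z|^2\le\si\tau+O(\tau^2),
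\]
uniformly in $y$, because the chain is finite. By \eqref{eqstep}, consecutive terms of the sequence $\E g(\Phi_{t-i\tau}(X_{i\tau}))$, $i=0,\dots,k$, differ by at most $C[g]_2(\si+\eta)\tau+O(\tau^2)$. The first term is $g(x_t)$ and the last is $\E g(X_t)$. Sum the differences and let $k\to\infty$.
\end{proof}

\end{document}
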